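# Ranking by Pairwise Comparison: Risk Minimization by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hüllermeier and Fürnkranz showed that *ranking by pairwise comparison* (RPC), when supplied with exact pairwise probabilities, minimizes the expected sum of squared rank distances. Their proof, like the shorter classical one, ends with the rearrangement inequality. We give a self-contained proof in three displayed lines that dispenses with this inequality and with the exchange argument behind it. The risk is written as a sum over pairs of labels, and RPC minimizes every term separately. The same lines give the minimal risk and all minimizers, also when scores are tied. We close with a consequence for inexact probabilities.

## I. INTRODUCTION

Imagine a bookseller who has to arrange three novels A, B and C in a list for a new customer. She does not know how the customer would order them. For any two of the novels, however, she knows how often similar customers prefer the one to the other. She might then add up each novel's chances against its two competitors and list the novels by these totals. This is the prediction step of *ranking by pairwise comparison* (RPC).

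The main theorem of Hüllermeier and Fürnkranz [9, Theorem 3] says that no other list has a higher expected Spearman correlation with the customer's ranking (see also [10]). In statistics and voting theory, the corresponding property of rank sums, or Borda scores, goes back to Kendall [11] (see also [3]). This note is about the proof. A rank is a count of pairwise comparisons, and [9] uses this fact for the *true* ranking. If it is used for the *predicted* ranking as well, the only inequality left to check is $a \le \max(a,b)$.

Section II states the problem and recalls the existing proofs. Section III gives the proof by counting and relates it to earlier work. Section IV turns to estimated preferences.

## II. PAIRWISE PREFERENCES AND RANKINGS

### A. The Prediction Problem

Let $\lambda_1, \dots, \lambda_m$ be labels, $m \ge 2$. A ranking is a permutation $\tau \in \mathcal{S}_m$, where $\tau(i)$ is the position of $\lambda_i$ and position 1 is the best.¹ Fix an instance $x$. Its true ranking $\tau$ is random, with an arbitrary distribution $\Pr(\cdot \mid x)$, and $\lambda_i \succ_x \lambda_j$ denotes the event $\tau(i) < \tau(j)$.

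The *risk* of a prediction $\sigma \in \mathcal{S}_m$ is

$$E(\sigma) = \mathbb{E} \sum_{i=1}^m \bigl(\sigma(i) - \tau(i)\bigr)^2 . \tag{1}$$

Minimizing it is the same as maximizing the expected Spearman rank correlation, which equals $1 - 6E(\sigma)/(m(m^2-1))$.

As in [9], we assume that the pairwise learners return the true probabilities. RPC then lists the labels in non-increasing order of the scores

$$S_i = \sum_{j \ne i} \Pr(\lambda_i \succ_x \lambda_j). \tag{2}$$

¹This is the convention of the proofs in [9, Section V]. Equation (3) of that paper uses the inverse permutation.

### B. Approaches to the Proof

The proof in [9] identifies $s_i = m - S_i$ as the expected position of $\lambda_i$ and splits the risk into a variance term and $\sum_i (\sigma(i) - s_i)^2$. A second expansion reduces the latter to a scalar product. The shortest route we know is the classical one, which reaches the scalar product at once by expanding (1).

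In both cases, it remains to show that sorting optimizes the scalar product. This is a case of the rearrangement inequality [7, Theorem 368]. Citing it does not remove any work, since this case is equivalent to the theorem itself.² It is usually proved in one of two ways:

- *By exchange.* Take an optimal ranking, suppose that it contains a misordered pair, and compute the gain from swapping that pair. Conclude that all optimal rankings are sorted, and then check that all sorted rankings have the same value. A transposition argument of this kind is used for the Borda winner in [2].
- *By partial summation.* Renumber the labels by score, rewrite the scalar product in terms of partial sums, and compare the sum of any $k$ scores with the sum of the $k$ largest.

The short least-squares characterization of scoring rules in [6] minimizes over $\mathbb{R}^m$ rather than $\mathcal{S}_m$, so it does not cover this step.

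²Put $\lambda_i$ first with probability $q_i$ and order the other labels uniformly at random. Then $S_i = (m-2)/2 + mq_i/2$. Thus every real vector is a score vector, up to a common shift and a positive factor.

## III. RISK MINIMIZATION BY COUNTING

### A. One Term for Each Pair

**Theorem 1:** A ranking $\sigma$ minimizes the risk (1) if and only if

$$S_i \ge S_j \quad \text{whenever} \quad \sigma(i) < \sigma(j). \tag{3}$$

**Proof:** In any ranking $\pi$, exactly $m - \pi(i)$ labels come after $\lambda_i$. In particular, $\mathbb{E}(m - \tau(i)) = S_i$ by linearity of expectation. Also, $c = \sum_i (m - \pi(i))^2 = 0^2 + \dots + (m-1)^2$ is the same for all $\pi$. Writing $\sigma(i) - \tau(i) = (m - \tau(i)) - (m - \sigma(i))$ and expanding the square, we get

$$E(\sigma) = 2c - 2 \sum_{i} (m - \sigma(i))\, S_i \tag{4}$$

$$\phantom{E(\sigma)} = 2c - 2 \sum_{(i,j):\ \sigma(i) < \sigma(j)} S_i \tag{5}$$

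$$\phantom{E(\sigma)} \ge 2c - 2 \sum_{i < j} \max(S_i, S_j). \tag{6}$$

In (5), $S_i$ is written once for each label that comes after $\lambda_i$ in $\sigma$. Every unordered pair of labels thereby contributes one of its two scores, which gives (6). This bound does not depend on $\sigma$. It is attained exactly when every pair contributes its larger score, that is, by the sorted rankings (3). $\square$

**Remark:** Theorem 3 of [9] asserts that $\sigma$ is optimal if $\sigma(i) \le \sigma(j)$ whenever $s_i \le s_j$. For such a ranking, $\sigma(i) < \sigma(j)$ forces $s_i < s_j$, so (3) holds and that theorem follows in full. Theorem 1 also shows that tied scores may be ordered arbitrarily and that there are no other minimizers. The minimal risk $E^*$ is the right-hand side of (6).

For an illustration, take the example in [9, Section V-A], where $c = 5$ and $(S_1, S_2, S_3) = (1.2,\ 1.3,\ 0.5)$. The RPC ranking $\lambda_2 \succ \lambda_1 \succ \lambda_3$ collects the larger score from each pair and has risk $10 - 2(1.3 + 1.2 + 1.3) = 2.4$. The most probable ranking $\lambda_1 \succ \lambda_2 \succ \lambda_3$ collects only $1.2$ from the pair $\{\lambda_1, \lambda_2\}$ and has risk $2.6$.

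### B. Comparison with Earlier Proofs

Line (4) is the classical reduction, so the simplification lies in what follows it. The terms of (4) cannot be optimized separately, because all labels compete for the first position. This is why the earlier arguments need an exchange or a comparison of partial sums. The terms of (5) can be optimized separately, because each depends only on the order of two labels, and sorting gets all these orders right at once.

The rearrangement inequality and its proof are thus replaced by a second use of the count that was already needed to pass from (2) to expected ranks. No auxiliary ranking is constructed, and no labels are renumbered. There is no induction or extremal choice, and ties need no separate treatment. Necessity and sufficiency of (3) are both read off from the equality case of (6).

### C. Connections with Rank Statistics

Passing between ranks and pairs is an old device, and we do not claim it as new. It underlies the formula for Gini's mean difference in terms of order statistics, as well as Hoeffding's treatment of Spearman's coefficient through triples [8]. Durbin and Stuart [4] express the squared rank distance between two fixed rankings as a weighted number of inversions. A recent counting proof of that identity appears in [5, Lemma 4].

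The closest work we know is that of Ailon [1, Sections 2 and 5]. To analyze online ranking, he replaces a loss that is linear in the positions by a pairwise loss. For Spearman correlation, he verifies by adjacent swaps that the two differ by a constant. Identity (7) below is this relation applied to expected scores. The contribution of the present note is only to obtain the pairwise form by the direct count (5) and to use it as the whole optimality argument.

## IV. RANKING WITH ESTIMATED PREFERENCES

In practice, the learners are inexact, and RPC sorts estimated scores $\hat S_i = S_i + \delta_i$. The proof above also tells us what this can cost.

**Corollary 2:** Every ranking $\sigma$ satisfies

$$E(\sigma) - E^* = 2 \sum_{(i,j):\ \sigma(i) < \sigma(j)} \max(S_j - S_i,\ 0). \tag{7}$$

If $\sigma$ lists the labels in non-increasing order of $\hat S_i$, then

$$E(\sigma) - E^* \le 2 \sum_{i<j} |\delta_i - \delta_j|. \tag{8}$$

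**Proof:** Subtracting the right-hand side of (6) from that of (5), pair by pair, gives (7). If $\sigma$ sorts the estimates and $\sigma(i) < \sigma(j)$, then $\hat S_i \ge \hat S_j$, and hence $S_j - S_i \le \delta_i - \delta_j$. The corresponding term of the sum in (7) is therefore at most $|\delta_i - \delta_j|$. $\square$

## V. CONCLUSION

The expected squared rank distance of a prediction is a constant minus twice a sum in which each pair of labels contributes the score of the label placed first. The theorem of Hüllermeier and Fürnkranz follows because RPC selects the larger score in every pair. The same representation identifies all optimal rankings and gives the exact excess risk of every other one.
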